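# Exact Conditions for the Consistency of the Adaptive Robust Lower Bound, in Any Dimension and without Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Robust Lower Bound (ARLB) of Pericchi and Pérez turns a $p$-value, an effective sample size $n^*$ and a number $q$ of tested parameters into approximate posterior odds. Its authors established large sample consistency for $q=1$ and Normal data, and conjectured that it holds far more widely. We replace their theorem by necessary and sufficient conditions in which $q$ may vary with the sample size.

Under the null hypothesis, the ARLB is consistent for all valid $p$-values if and only if $\sqrt q\,\log[n^*/(e(1+\log n^*))]\to\infty$. Under the alternative, consistency is decided by one explicit significance level.

In regression we dispense with Normality and with all moment assumptions. We determine the designs on which the ARLB is consistent under the null for all exchangeable errors, and the error distributions for which it is consistent under the alternative. With an intercept, $o(n)$ regressors, $n^*=n$ and fixed $q$, it is consistent exactly when $t\sqrt{\log t}\,\Pr(|\varepsilon|>t)\to0$.

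## 1 The Consistency Problem for Calibrated $p$-Values

> *... no scientific worker has a fixed level of significance at which from year to year, and in all circumstances, he rejects hypotheses ...* (R. A. Fisher, 1956)

Vovk (1993) and Sellke, Bayarri and Berger (2001) bounded a class of Bayes factors from below by $B_L(p)=-ep\log p$ for $p<1/e$, with $B_L(p)=1$ otherwise. This bound never exceeds one, so it cannot accumulate evidence for a true null hypothesis. Building on the adaptive significance levels of Pérez and Pericchi (2014), Pericchi and Pérez (2017) proposed the odds

$$
O_L(p,q,n^*)=B_L(p)\,g,\qquad g=\left[\frac{2n^*}{\chi^2_p(q)+q\log n^*}\right]^{q/2}\frac{\Gamma(q/2)}{e}, \tag{1}
$$

where $\chi^2_p(q)$ is the upper $p$-quantile of the chi-square distribution. Their Theorem 2 states that $O_L$ is consistent for one Normal mean with known variance. The closest other work is the following.

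- Vélez, Pérez and Pericchi (2022) adapt (1) to conservative $p$-values and to linear models, and examine consistency numerically. Betancourt, Clare and Pericchi (2026) derive other bounds that vary with the sample size.
- Velidi et al. (2025) prove consistency of a related formula for fixed $q$. They assume that $p$ is asymptotically uniform under $H_0$ and that $\sqrt n\,p\log p\to0$ in probability under $H_1$.
- Tests at slowly vanishing levels are known to select models consistently (Pötscher, 1983). So are information criteria with suitable penalties (Nishii, 1984; Shao, 1997), and certain $p$-value criteria with slowly growing lists of models (Pokarowski, Mielniczuk and Teisseyre, 2012).
- Consistency of Bayes factors in linear models of growing dimension has been studied for Normal errors (Moreno, Girón and Casella, 2010; Moreno, Serrano-Pérez and Torres-Ruiz, 2025). Maruyama and Strawderman (2010) treat spherically symmetric errors.
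- Work on the level of the $F$ test without Normality runs from Pitman (1938) and Box and Watson (1962) to Xia et al. (2026). Wen, Wang and Wang (2022) show by simulation that heavy tails spoil this level, and construct a permutation test for one coefficient to replace it.

### 1.1 How far does consistency extend?

We give four answers.

1. **Arbitrary models.** Theorem 2 gives exact conditions, for arbitrary valid $p$-values and arbitrary $q$, for consistency in probability and almost surely.
2. **Regression without moments.** Theorems 3 and 4 give exact conditions on the leverages and on the error distribution. The ordinary $F$ test is used, although its $p$-value need not be even asymptotically valid.
3. **Finite variance.** Theorem 5 locates the smallest detectable effect, with its constant, for arbitrary designs.
4. **Many candidate models.** Theorem 6 finds how many regressors are allowed when all submodels compete.

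We know of no earlier characterizations like those in item 2, for the ARLB or for any other calibration of $p$-values. All four answers use an exact form of (1), which we present first.

## 2 The Critical Level of the ARLB

Throughout, $n^*>1$ and $q\ge1$ may depend on $n$. We write $L=\log n^*$, $T=\chi^2_p(q)$ and

$$
\kappa=\log\frac{n^*}{e(1+L)}.
$$

The odds $O_L$ increase with $p$, and we set $O_L=0$ at $p=0$. The quantity $\kappa$ increases with $n^*$. It is about $-0.045$ at $n^*=8$ and $0.035$ at $n^*=9$.

The function $\varphi(u)=u+\log(1+L/u)$ satisfies $1-1/u<\varphi'(u)<1$ for $u\ge1$, and $\varphi(1)=L-\kappa$. For $n^*\ge9$, the equation $\varphi(\tau)=L$ therefore has a unique root $\tau>1$, and

$$
1+\kappa\le\tau<L. \tag{2}
$$

In particular $\tau/L\to1$ as $n^*\to\infty$. We define the *critical level*

$$
\alpha^*=\Pr(\chi^2_q>q\tau).
$$

| $n^*$ | $\tau$ | $\alpha^*$ for $q=1$ | $\alpha^*$ for $q=2$ |
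|---|---|---|---|
| 50 | 3.09 | 0.079 | 0.045 |
| 100 | 3.81 | 0.051 | 0.022 |
| 1000 | 6.16 | 0.013 | 0.0021 |
| 10000 | 8.47 | 0.0036 | 0.00021 |

*Table 1: The critical level for several effective sample sizes.*

**Theorem 1.**

*(i) For $0<p\le1/e$ there is a number $\rho$ between $1$ and $2/q$ such that*

$$
O_L=\rho\,(n^*)^{q/2}e^{-T/2}\left(\frac{T}{T+qL}\right)^{q/2}. \tag{3}
$$

*(ii) As $n^*\to\infty$, uniformly in $q$, we have $O_L(\alpha^*,q,n^*)\to1$ and $-2\log\alpha^*\sim qL$.*

*(iii) Suppose that $n^*\ge9$ and $qn^*\to\infty$. Then, for every sequence of numbers $p\in[0,1]$,*

$$
\begin{aligned}
O_L\to\infty&\iff p/\alpha^*\to\infty\iff T-q\tau\to-\infty,\\
O_L\to0&\iff p/\alpha^*\to0\iff T-q\tau\to+\infty.
\end{aligned}
$$

*Proof.* See Appendix A. ∎

Part (ii) is a version, uniform in $q$, of the stabilization property in Theorem 1 of Pericchi and Pérez (2017). Part (iii) concerns arbitrary numerical sequences, so it also holds for random $p$-values with almost sure convergence. Passing to almost surely convergent subsequences extends it to convergence in probability.

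### 2.1 Examples

#### 2.1.1 A Normal mean vector with known variance

Let $X_1,\dots,X_n$ be i.i.d. $N_q(\theta,I)$ and $n^*=n$. We test $\theta=0$ with $T=n\|\bar X\|^2$. Put $\lambda=n\|\theta\|^2$, where both $q$ and $\theta$ may vary. Then $O_L\to0$ in probability if and only if

$$
t_n=\frac{\lambda-q(\tau-1)}{\sqrt{q\tau}}\to\infty.
$$

Indeed, $T$ has mean $q+\lambda=q\tau+t_n\sqrt{q\tau}$, and its variance lies between two and four times its mean. If $t_n\to\infty$, Chebyshev's inequality gives $T-q\tau\to\infty$ in probability.

If instead $t_n\le t$ along a subsequence, with $t\ge0$, increase $\lambda$ until $t_n=t$. This makes $T$ stochastically larger. The larger variable is asymptotically Normal because $q+\lambda\to\infty$. Hence $\Pr(T\le q\tau)\ge\Phi(-t/\sqrt2)-o(1)$, and Theorem 1(iii) gives the claim.

#### 2.1.2 Hald's data

For $q=2$ we have $\rho=1$. For the model containing $x_1$ and $x_4$, Pericchi and Pérez report $p=0.168$ with $n=13$. Formula (3) gives $13\times0.168\times3.568/(3.568+5.130)=0.896$, in agreement with their table.

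## 3 Consistency, with and without Normality

**Definition 1 (Consistency).** The ARLB is *consistent under $H_0$* if $O_L\to\infty$ in probability under the null hypothesis. It is *consistent under an alternative* if $O_L\to0$ in probability under that alternative.

**Definition 2 (Valid $p$-value).** A $p$-value is *valid* if $\Pr(p\le u)\le u$ for all $u\in[0,1]$ under every distribution in $H_0$.

For regression we use the following notation. Let $y=\mu+\varepsilon\in\mathbb R^n$, and let $V_0\subsetneq V_1$ be nonrandom subspaces with $\mu\in V_1$. The null hypothesis is $\mu\in V_0$. Let $P$ and $Q$ be the orthogonal projections onto $V_1\cap V_0^\perp$ and $V_1^\perp$, of ranks $q$ and $\nu\ge1$. Thus $Q_{ii}$ is one minus the leverage of observation $i$.

The $p$-value of the usual $F$ test is a decreasing function of

$$
\Lambda=\nu\log\left(1+\frac{\|Py\|^2}{\|Qy\|^2}\right),
$$

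where $0/0$ is read as $0$. We use this $p$-value whatever the true error distribution is.

**Definition 3 (Large sample consistency in regression).** An alternative is *separated* if $\liminf\|P\mu\|^2/n>0$. The ARLB is *large sample consistent* if it is consistent under $H_0$ and under every separated alternative.

We need two lemmas, and the following consequence of the inequality of Wendel (1948):

$$
\sqrt{d/2}\le\Gamma(d+\tfrac12)/\Gamma(d)\le\sqrt d,\qquad d\ge\tfrac12. \tag{4}
$$

Below, $G_a$ denotes a Gamma variable with shape $a$ and unit scale.

**Lemma 1.** *Let $n^*\to\infty$ and $0<\eta<1$, with $q$ and $\nu$ arbitrary. Then $O_L\to\infty$ uniformly on $\{\Lambda\le(1-\eta)qL\}$, and $O_L\to0$ uniformly on $\{\Lambda\ge(1+\eta)qL\}$.*

*Proof.* Put $d=\nu/2$ and $z=\Lambda/2$. Then $p=\Pr(Z_{q/2}>z)$, where $Z_a$ is $-d$ times the logarithm of a Beta$(d,a)$ variable. This family is stochastically increasing in $a$.

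A Beta$(d,q)$ variable is a product of independent Beta$(d+j,1)$ variables, $0\le j<q$. So $Z_q$ is a sum of $q$ independent exponential variables with means $d/(d+j)\le1$. On the other side, by (4), the density of $Z_{1/2}$ is

$$
\frac{\Gamma(d+\frac12)}{d\,\Gamma(d)\sqrt\pi}\,e^{-z}(1-e^{-z/d})^{-1/2}\ \ge\ \frac{e^{-z}}{\sqrt{2\pi z}}.
$$

Consequently,

$$
2^{-1/2}\Pr(G_{1/2}>z)\le p\le\Pr(G_q>z).
$$

At $z=(1\pm\eta)qL/2$ we have $z/q\to\infty$, so (A2) in Appendix A gives $-\log p\sim z$. Since $-\log\alpha^*\sim qL/2$, Theorem 1(iii) settles these two points. Monotonicity gives the rest. ∎

**Lemma 2.** *Let $\varepsilon$ be exchangeable, $n\ge4$ and $S=\sum(\varepsilon_i-\bar\varepsilon)^2$. On $\{S>0\}$ put $\xi=(\varepsilon-\bar\varepsilon\mathbf 1)/\sqrt S$. Let $\Pi$ be an orthogonal projection of rank $r$ with $\Pi\mathbf 1=0$. Conditionally on the order statistics of $\varepsilon$,*

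$$
E\xi_i^2=\frac1n,\qquad E\|\Pi\xi\|^2=\frac r{n-1},\qquad E\Big(\|\Pi\xi\|^2-\sum_i\Pi_{ii}\xi_i^2\Big)^2\le\frac{Cr}{n^2},
$$

*where $C$ is an absolute constant.*

*Proof.* This is a permutation calculation of the kind made by Pitman (1938) and Box and Watson (1962). See Appendix B. ∎

Our first consistency theorem makes no assumption on the sampling model.

**Theorem 2.** *(a) The ARLB is consistent under $H_0$ for every sequence of valid $p$-values if and only if $\sqrt q\,\kappa\to\infty$. Otherwise it is inconsistent for every sequence of uniform $p$-values.*

*Suppose next that $n^*\ge9$ and $qn^*\to\infty$.*

*(b) We have $O_L\to\infty$ almost surely under $H_0$, for every sequence of valid $p$-values, if and only if $\sum_n\alpha^*_n<\infty$. For $n^*=n$ this holds if $q\ge3$ for all large $n$, and it fails for $q=1$ and for $q=2$.*

*(c) The ARLB is consistent under an alternative if and only if $p/\alpha^*\to0$ in probability under it.*

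*Proof.* (a) Suppose that $O_L(u,q,n^*)\to\infty$ for each fixed $u\in(0,1)$. Then consistency follows from monotonicity and $\Pr(p\le u)\le u$. If this limit fails for some $u$, then $O_L$ computed from a uniform $p$-value stays bounded along a subsequence with probability at least $u$. So it suffices to study fixed $u$.

Put $a=q/2$ and write $\chi^2_u(q)/2=a+z\sqrt a$. By Chebyshev's inequality $z$ is bounded uniformly in $a$, and $z\to\Phi^{-1}(1-u)$ as $a\to\infty$. Stirling's formula applied to (1) gives

$$
\log O_L=a\kappa-a\log\left(1+\frac{z}{\sqrt a\,(1+L)}\right)-\frac12\log a+O(1). \tag{5}
$$

This is at least $\sqrt a\,(\sqrt a\,\kappa-|z|-1)-O(1)$, which proves sufficiency.

Conversely, let $\sqrt a\,\kappa\le K$ along a subsequence, with $K>0$. Then $L$ is bounded there, say by $L_0$. If $a$ is bounded along a further subsequence, so is (1). Otherwise $a\to\infty$, and (5) tends to $-\infty$ for any $u$ with $\Phi^{-1}(1-u)>(K+1)(1+L_0)$.

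(b) If the series converges, then $\sum_n\Pr(p_n\le K\alpha_n^*)<\infty$ for every integer $K$. By the Borel–Cantelli lemma, $p_n/\alpha_n^*\to\infty$ almost surely. If it diverges, independent uniform $p$-values almost surely satisfy $p_n\le\alpha_n^*$ infinitely often. In both cases apply Theorem 1(iii).

For $n^*=n$, Theorem 1(ii) gives $\alpha_n^*=n^{-(q/2)(1+o(1))}$, which settles $q=1$ and $q\ge3$. For $q=2$, (2) gives $\alpha_n^*=e^{-\tau}>1/n$.

(c) This is Theorem 1(iii). ∎

**Remark 1.** Take $n^*=n$ and $q\log n=o(n)$. By (a) and (c), the ARLB is consistent under both hypotheses for any valid $p$-value that decays exponentially in $n$ under the alternative. The theorem of Pericchi and Pérez is the case of the one-sided Normal test, where $-n^{-1}\log p\to\theta^2/(2\sigma^2)$.

**Remark 2.** For a balanced one-way layout with Normal errors, Vélez et al. (2022) take $n^*$ to be the number of replicates. If this number is fixed and the number of groups grows, (1) is consistent under $H_0$ with nine or more replicates, and inconsistent with eight or fewer.

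We now turn to regression, where the $p$-value may be invalid. Under the null hypothesis, the design decides whether the error distribution matters.

**Theorem 3.** *Suppose that $\mathbf 1\in V_1$, $\dim V_1\ge2$, $n\ge n^*\to\infty$ and $\nu\ge L^2$. The following are equivalent.*

*(a) For every $K>0$,*

$$
\frac1n\,\#\left\{i:\ Q_{ii}\le\frac{K\nu}{nL}\right\}\to0. \tag{6}
$$

*(b) The ARLB is consistent under $H_0$ for every sequence of null spaces $V_0$ containing $\mathbf 1$ and every sequence of exchangeable error vectors.*

*(c) Statement (b) holds when $q=1$ and the errors are i.i.d. from any fixed symmetric distribution with finite absolute moments of all positive orders below two.*

*Proof.* Let $I_K$ be the index set in (6). Clearly (b) implies (c).

**1. (a) implies (b).** On $\{S=0\}$ we have $\Lambda=0$. On $\{S>0\}$ we condition on the order statistics, noting that the bounds of Lemma 2 do not depend on them. The sum $\sum_{i\in I_K}\xi_i^2$ has mean $|I_K|/n\to0$. Hence

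$$
\|Q\xi\|^2\ge\frac{K\nu}{nL}\,(1-o_P(1))-O_P(\sqrt\nu/n).
$$

The last term does not depend on $K$, and $\sqrt\nu/n\le\nu/(nL)$. As $K$ is arbitrary, $(nL/\nu)\|Q\xi\|^2\to\infty$ in probability. Also $\|P\xi\|^2=O_P(q/n)$. Therefore

$$
\Lambda\le\nu\|P\xi\|^2/\|Q\xi\|^2=o_P(qL),
$$

and Lemma 1 applies.

**2. A null hypothesis for which (c) will fail.** Suppose (a) is false. Then there are $K$ and $\gamma>0$ with $|I_K|\ge\gamma n$ along a subsequence, and we may assume $\gamma\le1/(16K)$. Choose $A\subset I_K$ of size $\lfloor\gamma n\rfloor$, and let $R=Q+\mathbf 1\mathbf 1'/n$, an orthogonal projection. If $s$ has independent random signs on $A$ and zeros elsewhere, then for large $n$

$$
E\|Rs\|^2=\sum_{i\in A}(Q_{ii}+1/n)\le|A|\,(K/L+1/n)\le|A|/8.
$$

Fix signs with $\|Rs\|^2\le|A|/8$ and put $v=s-Rs\in V_1\cap\mathbf 1^\perp$. Then $\|v\|^2\le\gamma n$, and $|v_i|\ge1/2$ on a set $A'\subset A$ of size at least $|A|/2$.

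Take $V_0=V_1\cap v^\perp$. This space contains $\mathbf 1$, it gives $q=1$, and

$$
P_{ii}\ge\frac1{4\gamma n},\qquad Q_{ii}\le\frac{K\nu}{nL}\qquad(i\in A'). \tag{7}
$$

Off the subsequence, take any admissible $V_0$ with $q=1$.

**3. The error distribution.** From the subsequence select $n_1\ge3$ and $n_{j+1}\ge n_j^2$, growing so fast that $w_j=\sum_{l<j}\log^2n_l=o(\log n_j)$. Put $M_j=\sqrt{n_j}\log n_j$. Give mass $1/(2n_j)$ to each of $\pm M_j$ and the remaining mass to $0$. For $0<r<2$ we have $E|\varepsilon_1|^r=\sum_j n_j^{r/2-1}\log^rn_j<\infty$.

Let $n=n_j$ and $\zeta_i=\varepsilon_i1\{|\varepsilon_i|<M_j\}$. The $\zeta_i$ are i.i.d. with mean zero and variance $w_j$. Thus $\|P\zeta\|^2=o_P(\log n)$ and $\|Q\zeta\|^2=o_P(\nu\log n)$.

Consider the event that $|\varepsilon_i|=M_j$ for one $i\in A'$ and all other errors are smaller in absolute value. Its probability is

$$
\frac{|A'|}{n}\Big(1-\sum_{l\ge j}\frac1{n_l}\Big)^{n-1}\ge\frac{\gamma}{2e}-o(1).
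$$

On this event, the triangle inequality, (7) and $L\le\log n$ give

$$
\|P\varepsilon\|\ge(1-o_P(1))\frac{\log n}{2\sqrt\gamma},\qquad
\|Q\varepsilon\|\le(1+o_P(1))\sqrt{\frac{K\nu}{L}}\,\log n.
$$

So, with probability bounded away from zero, $\|P\varepsilon\|^2/\|Q\varepsilon\|^2\ge3L/\nu$. Since $L/\nu\to0$, this forces $\Lambda\ge2L$ for large $j$. By Lemma 1, $O_L$ is then near zero although $H_0$ is true, and (c) fails. ∎

**Remark 3.** In a one-way layout, $Q_{ii}=0$ for a group of size one and $Q_{ii}\ge1/2$ otherwise. Condition (6) then says that groups of size one contain a vanishing fraction of the data.

Under the alternative, what matters is the balance between the dimension and the tails of the errors.

**Theorem 4.** *Suppose that $\mathbf 1\in V_0$, $\liminf\nu/n>0$ and $n^*\to\infty$. Let the errors be i.i.d. from any fixed nondegenerate distribution. The ARLB is consistent under every separated alternative if and only if*

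$$
n\,E\min\left\{\frac{qL}{n^2}\,\varepsilon_1^2,\ 1\right\}\to0. \tag{8}
$$

*Proof.* Put $b=n/\sqrt{qL}$, and fix $c>0$ with $\nu\ge cn$ for large $n$.

**1. Condition (8) is equivalent to $S=o_P(b^2)$, and it implies $qL/n\to0$.** This is a form of the classical criterion for the weak law of large numbers. Under (8), $\sum\min(\varepsilon_i^2/b^2,1)\to0$ in mean, so $S\le\sum\varepsilon_i^2=o_P(b^2)$.

Conversely, $S\ge\sum_{j\le n/2}Y_j$ with $Y_j=(\varepsilon_{2j}-\varepsilon_{2j-1})^2/2$. If $S=o_P(b^2)$, then $(Ee^{-Y_1/b^2})^{\lfloor n/2\rfloor}\to1$. Since $1-e^{-t}\ge\min(t,1)/2$, it follows that

$$
nE\min(Y_1/b^2,1)\to0.
$$

As $\Pr(Y_1>0)>0$, this gives $n/b^2=qL/n\to0$. Choose $M$ with $\Pr(|\varepsilon_2|\le M)\ge1/2$. On that event $\varepsilon_1^2\le4Y_1+2M^2$, so by independence

$$
\tfrac12\,nE\min(\varepsilon_1^2/b^2,1)\le4nE\min(Y_1/b^2,1)+2M^2n/b^2\to0.
$$

**2. Sufficiency.** By Lemma 2 and Step 1, $\|P\varepsilon\|^2=O_P(qS/n)=o_P(n)$. Under a separated alternative, $\|Py\|^2/n$ therefore exceeds a positive constant with probability tending to one. Also $\|Qy\|^2\le S=o_P(b^2)$. Hence, with probability tending to one,

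$$
\frac{\|Py\|^2}{\|Qy\|^2}\ge\frac{4n}{cb^2}=\frac{4qL}{cn}.
$$

Since $qL/n\to0$, this implies $\Lambda\ge2qL$ for large $n$, and Lemma 1 applies.

**3. Necessity.** If (8) fails, there is $\eta>0$ with $\Pr(S\ge\eta b^2)\ge\eta$ along a subsequence. Condition on the order statistics. The variable $\|Q\xi\|^2$ lies in $[0,1]$ and has mean at least $c$, so it is at least $c/2$ with probability at least $c/2$. By Markov's inequality, $\|P\xi\|^2>8q/(cn)$ has probability at most $c/4$.

Take an alternative with $\|P\mu\|^2=\delta n$, where $\delta=c\eta/16$. With probability at least $c\eta/4$,

$$
\Lambda\le n\,\frac{2\delta n+16qS/(cn)}{cS/2}\le\frac{qL}{4}+\frac{32q}{c^2}.
$$

This is below $qL/2$ for large $n$. By Lemma 1, the ARLB is inconsistent under this alternative. ∎

Theorems 3 and 4 together identify the class of distributions that can replace "Normal data" in the regression form of the original theorem.

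**Corollary 1.** *Let $\mathbf 1\in V_0$ and $n^*=n$, and let the errors be i.i.d. from a fixed nondegenerate distribution. Suppose that $\dim V_1=o(n)$, or that all leverages are bounded away from one. Then the ARLB is large sample consistent if and only if (8) holds. Condition (8) is equivalent to:*

- *$t\sqrt{\log t}\,\Pr(|\varepsilon_1|>t)\to0$ as $t\to\infty$, if $q$ is fixed;*
- *$q\log n=o(n)$, if the variance is finite;*
- *$q\log n=o(n^{2-2/r})$, if $\Pr(|\varepsilon_1|>t)\asymp t^{-r}$ with $0<r<2$.*

*Proof.* The leverages sum to $\dim V_1$, so at most $2\dim V_1$ of them exceed $1/2$. Either design assumption therefore gives (6) and $\liminf\nu/n>0$, and both theorems apply.

For fixed $q$ we have $n\asymp b\sqrt{\log b}$, and (8) implies $n\Pr(|\varepsilon_1|>b)\to0$. The ratio of consecutive values of $b$ tends to one, so the tail condition follows by monotonicity. Conversely, the tail condition gives

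$$
E\min(\varepsilon_1^2,b^2)=\int_0^b2t\Pr(|\varepsilon_1|>t)\,dt=o\big(b/\sqrt{\log b}\big)=o(b^2/n),
$$

which is (8).

With finite variance, the left side of (8) is at most $E\varepsilon_1^2\,qL/n$, and the converse is in Step 1 above. In the last case the same integral shows that the left side of (8) has order $nb^{-r}$. ∎

**Remark 4.** For fixed $q$, the ARLB is thus consistent with Student errors having more than one degree of freedom, and inconsistent with Cauchy errors. It is also consistent when $\Pr(|\varepsilon_1|>t)\sim1/(t\log t)$, although such errors have no mean.

When the variance is finite, neither an intercept nor condition (6) is needed, and the effect size may vary freely.

**Theorem 5.** *Let the errors be i.i.d. from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$. Suppose that $\nu\to\infty$ and $n^*\to\infty$. Put $\lambda=\|P\mu\|^2/\sigma^2$ and*

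$$
\Delta=\frac{\nu\log(1+\lambda/\nu)}{q\log n^*}.
$$

*If $\liminf\Delta>1$, then $O_L\to0$ in probability. If $\limsup\Delta<1$, and in particular under $H_0$, then $O_L\to\infty$ in probability.*

*Proof.* We first show that $\hat\sigma^2=\|Q\varepsilon\|^2/\nu\to\sigma^2$ in probability. Its off-diagonal part has mean zero and variance at most $2\sigma^4/\nu$. In the diagonal part $\sum Q_{ii}\varepsilon_i^2/\nu$, replace $\varepsilon_i^2$ by $\min(\varepsilon_i^2,K)$. The resulting sum has variance at most $K^2/\nu$. The remainder has mean $E(\varepsilon_1^2-K)_+$, which is small for large $K$.

Next, $E\|P\varepsilon\|^2=q\sigma^2$. By the Cauchy–Schwarz inequality, for each $\eta\in(0,1)$ and with probability tending to one,

$$
(1-\eta)\lambda-O_P(q)\le\|Py\|^2/\hat\sigma^2\le(1+\eta)\lambda+O_P(q).
$$

The function $\psi(t)=\nu\log(1+t/\nu)$ is increasing, concave and 1-Lipschitz on $[0,\infty)$, with $\psi(0)=0$. Since $\Lambda=\psi(\|Py\|^2/\hat\sigma^2)$, we obtain

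$$
(1-\eta)\Delta-o_P(1)\le\Lambda/(qL)\le(1+\eta)\Delta+o_P(1).
$$

Take $\eta$ small and apply Lemma 1. ∎

Finally, we let all submodels compete, comparing each with the full model as Pericchi and Pérez do for Hald's data. Let $y\sim N_n(X\beta,I)$, where $X$ has $k$ linearly independent columns. For $J\subsetneq\{1,\dots,k\}$, let $T_J$ be the residual sum of squares of model $J$ minus that of the full model. Let $p_J$ be its chi-square $p$-value on $k-|J|$ degrees of freedom.

Give $J$ the weight $O_L(p_J,k-|J|,n)=B_L(p_J)g_J$, and give the full model weight one. Normalizing the weights defines the ARLB model probabilities.

**Theorem 6.** *Let $J_0$ be the support of $\beta$. Suppose that $|J_0|\le k/2$, and that $\beta_j^2/[(X'X)^{-1}]_{jj}\ge\delta n$ for all $j\in J_0$ and a fixed $\delta>0$. The ARLB probability of $J_0$ tends to one in probability if and only if $k=o(\sqrt{n/\log n})$.*

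*Proof.* Put $a_0=(k-|J_0|)/2$ and $x_0=T_{J_0}/2$. Let $J\supset J_0$ have $j\ge1$ extra variables and not be the full model. Put $a=a_0-j/2$, $x=T_J/2$ and $D=x_0-x$, so that $D$ is distributed as $G_{j/2}$. From (1),

$$
\frac{g_J}{g_{J_0}}=\frac{\Gamma(a)}{\Gamma(a_0)}\left(\frac{x_0+a_0L}{n}\right)^{j/2}\left(1+\frac{D+jL/2}{x+aL}\right)^a. \tag{9}
$$

**1. Sufficiency.** With $N=2a_0-1\ge a_0$, we have $N(N-1)\cdots(N-j+1)\ge(N/e)^j$. Repeated use of (4) then gives $\Gamma(a)/\Gamma(a_0)\le(4e/a_0)^{j/2}$.

The event $x_0\le a_0L$ has probability at least $1-1/L$, and on it (9) is at most $(8e^2L/n)^{j/2}e^{D/L}$. For $L\ge2$ we have $Ee^{D/L}\le2^{j/2}$. The sum of these bounds over $J$ therefore has mean at most

$$
\big(1+4e\sqrt{L/n}\big)^k-1\to0.
$$

Since $B_L\le1$ and $p_{J_0}$ is uniform, these models have negligible total weight relative to $J_0$.

A model $J$ that omits some $j\in J_0$ has $T_J\ge T_{\{1,\dots,k\}\setminus\{j\}}$. The right side is the square of a Normal variable with unit variance and squared mean at least $\delta n$. By a union bound, with probability tending to one all such models have $T_J\ge\delta n/4$. Their $p$-values are then below $1/e$ for large $n$, and by (3) their total weight is at most $2^{k+1}n^{k/2}e^{-\delta n/8}\to0$.

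The weight of $J_0$ tends to infinity by Theorem 2(a). So these models and the full model are negligible too.

**2. Necessity.** Suppose that $k\ge c\sqrt{n/L}$ along a subsequence, with $c>0$. For $j=1$, (4) and (9) give $g_J/g_{J_0}\ge\sqrt{L/n}$. There are at least $k/2$ such models, and each has a uniform $p$-value. The fraction of them with $B_L(p_J)=1$ has mean $1-1/e$, so it is at least $1/4$ with probability at least $1/4$. On that event their total weight is at least $c/8$ times the weight of $J_0$. ∎

## 4 Final Comments

The conjecture of Pericchi and Pérez holds within limits that can now be stated exactly. If $n^*\to\infty$, any valid $p$-value gives consistency under the null, in any dimension. In regression with an intercept and moderate leverages, null consistency needs only exchangeable errors. Heavy tails and many tested parameters reduce the power, and (8) says when they destroy consistency.

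Some cases remain outside these results. Theorem 4 requires a positive fraction of residual degrees of freedom. Theorem 5 does not decide the boundary $\Delta\to1$, although Section 2.1.1 resolves the corresponding boundary for Normal data with known variance. Theorem 6 assumes Normal errors with known variance.

## References

Betancourt, F., Clare, R. and Pericchi, L. (2026). Bounds on intrinsic Bayes factors and least favorable intrinsic priors for general statistical hypothesis testing. arXiv:2607.10035.

Box, G. E. P. and Watson, G. S. (1962). Robustness to non-normality of regression tests. *Biometrika* 49, 93–106.

Fisher, R. A. (1956). *Statistical Methods and Scientific Inference*. Oliver and Boyd.

Maruyama, Y. and Strawderman, W. E. (2010). Robust Bayesian variable selection with sub-harmonic priors. arXiv:1009.1926.

Moreno, E., Girón, F. J. and Casella, G. (2010). Consistency of objective Bayes factors as the model dimension grows. *Annals of Statistics* 38, 1937–1952.

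Moreno, E., Serrano-Pérez, J. J. and Torres-Ruiz, F. (2025). Consistency of Bayes factors for linear models. arXiv:2505.11705.

Nishii, R. (1984). Asymptotic properties of criteria for selection of variables in multiple regression. *Annals of Statistics* 12, 758–765.

Pérez, M. E. and Pericchi, L. R. (2014). Changing statistical significance with the amount of information: the adaptive $\alpha$ significance level. *Statistics and Probability Letters* 85, 20–24.

Pericchi, L. R. and Pérez, M. E. (2017). Converting p-values in adaptive robust lower bounds of posterior probabilities to increase the reproducible scientific "findings". arXiv:1711.06219.

Pitman, E. J. G. (1938). Significance tests which may be applied to samples from any populations. III. The analysis of variance test. *Biometrika* 29, 322–335.

Pokarowski, P., Mielniczuk, J. and Teisseyre, P. (2012). Linear regression model selection using p-values when the model dimension grows. arXiv:1205.4146.

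Pötscher, B. M. (1983). Order estimation in ARMA-models by Lagrangian multiplier tests. *Annals of Statistics* 11, 872–885.

Sellke, T., Bayarri, M. J. and Berger, J. O. (2001). Calibration of p values for testing precise null hypotheses. *The American Statistician* 55, 62–71.

Shao, J. (1997). An asymptotic theory for linear model selection. *Statistica Sinica* 7, 221–264.

Velidi, P., Wei, Z., Kalaria, S. N., Liu, Y., Laumont, C. M., Nelson, B. H. and Nathoo, F. S. (2025). Generalized Jeffreys's approximate objective Bayes factor: model-selection consistency, finite-sample accuracy, and statistical evidence in 71,126 clinical trial findings. arXiv:2510.10358.

Vélez, D., Pérez, M. E. and Pericchi, L. R. (2022). From p-values to posterior probabilities of hypothesis. arXiv:2202.06864.

Vovk, V. (1993). A logic of probability, with application to the foundations of statistics. *Journal of the Royal Statistical Society B* 55, 317–351.

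Wen, K., Wang, T. and Wang, Y. (2022). Residual permutation test for high-dimensional regression coefficient testing. arXiv:2211.16182.

Wendel, J. G. (1948). Note on the gamma function. *American Mathematical Monthly* 55, 563–564.

Xia, L., Feng, O. Y., Feng, Y., Xu, M. and Samworth, R. J. (2026). Is the regression F-test doubly robust? arXiv:2609.39905.

## Appendix A. The exact form of $O_L$ and the level $\alpha^*$

Put $a=q/2$, $x=T/2$ and $\ell(x)=-\log\Pr(G_a>x)$, so that $\ell(x)=-\log p$. The hazard rate $h=\ell'$ satisfies

$$
p=\frac{x^{a-1}e^{-x}}{\Gamma(a)h(x)},\qquad \frac1{h(x)}=\int_0^\infty(1+t/x)^{a-1}e^{-t}\,dt.
$$

**Proof of Theorem 1(i).** Substituting the first identity in (1) gives, for $p\le1/e$,

$$
O_L=\rho\,\exp\{a[L-\varphi(x/a)]\},\qquad \rho=\frac{\ell(x)}{xh(x)}. \tag{A1}
$$

This is (3). To bound $\rho$ we compare the hazard rate with its integral, as Sellke et al. (2001) did in deriving $B_L$.

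For $a\ge1$, the integral formula shows that $h(t)$ is nondecreasing and $t^{1-a}h(t)$ is nonincreasing. Hence $(t/x)^{a-1}h(x)\le h(t)\le h(x)$ for $0<t\le x$. Integrating over $t$ gives $1/a\le\rho\le1$. For $a=1/2$ both monotonicities are reversed, and $1\le\rho\le2$.

**Proof of Theorem 1(ii).** Let $x=au$ with $u>1$. Since $|a-1|\le a$, we have $e^{-t/u}\le(1+t/x)^{a-1}\le e^{t/u}$, and so $|h(x)-1|\le1/u$. The bound $\ell(x)\le2xh(x)$ just proved holds for all $x>0$, so $0\le\ell(a)\le4a$. Integrating $h$ from $a$ to $x$ now yields

$$
|h(au)-1|\le\frac1u,\qquad u-1-\log u\le\frac{\ell(au)}{a}\le u+3+\log u. \tag{A2}
$$

Thus $h(x)$, $\ell(x)/x$ and $\rho$ all tend to one as $x/a\to\infty$, uniformly in $a$.

Take $u=\tau\sim L$. Then $-\log\alpha^*=\ell(a\tau)\sim aL$, so eventually $\alpha^*<1/e$. Formula (A1) then gives $O_L(\alpha^*,q,n^*)=\rho\to1$.

**Proof of Theorem 1(iii).** By (2), $\tau\ge1.03$ and $x^*=a\tau\to\infty$. Fix a real number $s$. For large $n$, every $x$ between $x^*$ and $x^*+s$ satisfies $x/a\ge1.02$.

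On this interval $h(x)$ and $\varphi'(x/a)$ lie in $[c_1,2]$, where $c_1=1-1/1.02$. The function $(u-1-\log u)/u$ is positive and increasing for $u>1$, so (A2) also gives $\ell(x)\ge c_2x$ with an absolute constant $c_2>0$. For large $n$ we therefore have $p<1/e$ and $c_2/2\le\rho\le2$ on the interval.

At $x=x^*+s$, the mean value theorem and (A1) give

$$
\log(p/\alpha^*)=-\theta_1s,\qquad \log O_L=\log\rho-\theta_2s,\qquad \theta_1,\theta_2\in[c_1,2].
$$

Both $p$ and $O_L$ decrease in $x$, and $s$ is arbitrary. Hence each of these two logarithms tends to $+\infty$ exactly when $x-x^*\to-\infty$, and to $-\infty$ exactly when $x-x^*\to+\infty$. Since $T-q\tau=2(x-x^*)$, the proof is complete. ∎

## Appendix B. Permutation moments of a projection

Given the order statistics, $\xi$ is a uniformly random permutation of a fixed vector with $\sum\xi_i=0$ and $\sum\xi_i^2=1$. Hence $E\xi_i^2=1/n$ and $E\xi_i\xi_j=-1/[n(n-1)]$ for $i\ne j$. Because $\Pi\mathbf 1=0$, we have $\sum_{i\ne j}\Pi_{ij}=-r$. This gives $E\|\Pi\xi\|^2=r/(n-1)$.

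Put $s_4=\sum\xi_i^4\in[0,1]$ and $(n)_m=n(n-1)\cdots(n-m+1)$. Summing over distinct indices gives

$$
E\xi_1^2\xi_2^2=\frac{1-s_4}{(n)_2},\qquad E\xi_1^2\xi_2\xi_3=\frac{2s_4-1}{(n)_3},\qquad E\xi_1\xi_2\xi_3\xi_4=\frac{3-6s_4}{(n)_4}.
$$

Let $A_2=\sum\Pi_{ij}^2$, $A_3=\sum\Pi_{ij}\Pi_{ik}$ and $A_4=\sum\Pi_{ij}\Pi_{kl}$, each sum being over distinct indices. From $\Pi^2=\Pi$ and $\Pi\mathbf 1=0$,

$$
A_2=r-\sum_i\Pi_{ii}^2,\qquad A_3=\sum_i\Pi_{ii}^2-A_2,\qquad A_4=r^2-2A_2-4A_3.
$$

Thus $0\le A_2\le r$, $|A_3|\le r$ and $|A_4|\le7r^2$. Expanding the square and using $r\le n$,

$$
\begin{aligned}
E\Big(\sum_{i\ne j}\Pi_{ij}\xi_i\xi_j\Big)^2
&=2A_2\,E\xi_1^2\xi_2^2+4A_3\,E\xi_1^2\xi_2\xi_3+A_4\,E\xi_1\xi_2\xi_3\xi_4\\
&\le\frac{2r}{(n)_2}+\frac{4r}{(n)_3}+\frac{21r^2}{(n)_4}\le\frac{Cr}{n^2}.
\end{aligned}
$$

This proves Lemma 2. ∎
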